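# Length of the Training Path of On-Line Gradient Methods for Two-Layer Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the sets of linearly independent training examples for which every bounded path of the on-line gradient method with small step size has finite length, whatever the smooth activation and energy functions. The condition is $\varrho<1$, where $\varrho$ is the spectral radius of the matrix of absolute cosines between distinct examples. In this case the best possible length bound is found. If $\varrho\ge 1$, there are $C^\infty$ losses for which the weights converge to a global minimum along a path of infinite length. This already happens for three examples at mutual angles of $60^\circ$.

**Key words:** on-line gradient method; feedforward neural network; path length; H-matrix.

## 1. Introduction

The on-line gradient method (OGM) trains a network by correcting the weights after each example. For two-layer networks with linearly independent examples, Wu and Xu [2] and Li, Wu and Zhang [1] showed that a small constant step size drives the gradient to zero. The analysis in [1] allows arbitrary nonnegative losses with bounded first and second derivatives, and it rests on the fact that the squares of the corrections have a finite sum. We ask whether the corrections themselves have a finite sum when the weights stay bounded. In other words, is the training path of finite length?

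The known finite-length theorems restrict the function being minimized.

- One group assumes analyticity or definability. It goes back to Łojasiewicz [3] and Kurdyka [4]; see [5] for discrete methods, [6] for neural networks, and [7] for a recent counterpart at infinity.
- Another assumes convexity, quasi-convexity or a Polyak–Łojasiewicz inequality [8–10]. The theorem of Güntürk and Thao [11] on relaxed projections, which covers OGM with convex quadratic losses, also belongs here.

For general smooth functions, gradient curves can spiral with infinite length even in the plane [5]. None of this decides our question. The losses in [1] need be neither convex nor analytic, but independence makes the energy a sum of functions of separate coordinates, and the planar spirals are not of that form.

We show that the answer is determined by the angles between the examples. Finite length holds for all losses exactly when the Gram matrix is a nonsingular H-matrix, that is, strictly diagonally dominant after a diagonal scaling. This is the condition that Chazan and Miranker [12] found for the convergence of relaxation methods with delays, although OGM has no delays. Our upper bound adapts the weighted $\ell^1$ Lyapunov functions familiar for diagonally dominant systems [13]. The main work is the converse. It uses a repeated zigzag replacement in the manner of von Koch's curve, arranged so that the same pieces of the losses are used many times.

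Section 2 constructs long gradient curves. Section 3 proves a finite length theorem, the sharpness of its constants, and an infinite length theorem. Section 4 applies these results to particular sets of examples and to the square error function.

## 2. Preliminary Theorems

Let $\xi^1,\dots,\xi^J\in R^n$ be the input examples. As in [1], the activation function, the desired output and the error measure of example $j$ are combined into one loss $E_j$. The energy function is

$$E(\omega)=\sum_{j=1}^J E_j(\omega\cdot\xi^j).$$

OGM with step size $\eta>0$ is the iteration

$$\omega^{k+1}=\omega^k-\eta E_j'(\omega^k\cdot\xi^j)\,\xi^j,\qquad j=j(k),\quad k=0,1,\dots. \tag{2.1}$$

The steps are grouped into epochs. Each epoch uses every example once, in an arbitrary order that may change between epochs. The length of the path is

$$\mathcal L_k=\sum_{i<k}\|\omega^{i+1}-\omega^i\|,\qquad k\le\infty .$$

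We use the two assumptions of the weak convergence theorem in [1].

**(B1)** The vectors $\xi^1,\dots,\xi^J$ are linearly independent.

**(B2)** Each $E_j:R\to[0,\infty)$ is twice differentiable, $E_j'$ is bounded, and $|E_j''|\le L$.

Replacing $\xi^j$ by $\xi^j/\|\xi^j\|$ and $E_j(x)$ by $E_j(\|\xi^j\|x)$ changes neither $E$ nor the iterates. We therefore assume $\|\xi^j\|=1$, and $L$ refers to the normalized losses. Condition (B1) is in force unless stated otherwise.

Let $G=(\xi^i\cdot\xi^j)$ be the Gram matrix. Absolute values of vectors and matrices are taken entrywise, $\mathbf 1=(1,\dots,1)^T$, and $e_1,\dots,e_J$ is the standard basis. Put

$$A=|G-I|,\qquad \varrho=\text{the spectral radius of }A. \tag{2.2}$$

Write $z_j=\omega\cdot\xi^j$, $\phi_j=-E_j'$ and $\phi(z)=(\phi_1(z_1),\dots,\phi_J(z_J))^T$. A step with example $j$ adds $\eta\phi_j(z_j)Ge_j$ to $z$ and has length $\eta|\phi_j(z_j)|$. The gradient flow of $E$ becomes

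$$\dot z=G\phi(z). \tag{2.3}$$

Distances between points $z$ are measured in the norm $\|z\|_*=(z^TG^{-1}z)^{1/2}$. It corresponds to the Euclidean norm on the span of the examples, and $|z_i|\le\|z\|_*$.

A *field* is a tuple $\phi$ of $C^\infty$ functions of one variable that are bounded together with all their derivatives. The *cost* of a solution of (2.3) is

$$\int\|\phi(z)\|_1\,dt=\int\|G^{-1}\dot z\|_1\,dt.$$

**Lemma 2.1** *Let $\phi$ be a field with flow $\Phi_t$, and let $T>0$. There is a constant $C$ with the following properties.*

*(i) The points $\Phi_t(y)$, $0\le t\le T$, and the cost of this solution are $C$-Lipschitz in $y$.*

*(ii) Run OGM from $y$ for $\lceil T/\eta\rceil$ epochs, where $0<\eta\le1$. The iterates stay within $C\eta$ of this solution, the last is within $C\eta$ of $\Phi_T(y)$, and the length of the path differs from the cost by at most $C\eta$.*

**Proof** Uniformly in the order, an epoch starting at $z$ stays within $O(\eta)$ of $z$, ends at $z+\eta G\phi(z)+O(\eta^2)$, and has length $\eta\|\phi(z)\|_1+O(\eta^2)$. Since $\phi$ is bounded and Lipschitz, both assertions follow from Gronwall's inequality, as for Euler's method. □

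For $\sigma\in\{-1,1\}^J$, let $Q_\sigma=\{d:\sigma_id_i>0\text{ for all }i\}$. A solution $z:[0,T]\to R^J$ of (2.3), for some field, is a *passage of type $\sigma$* if, for every $i$,

**(P1)** $\sigma_i\dot z_i(0)>0$ and $\sigma_i\dot z_i(T)>0$;

**(P2)** $\sigma_iz_i(0)<\sigma_iz_i(t)<\sigma_iz_i(T)$ for $0<t<T$.

Thus a passage crosses a box from one corner to the opposite corner. Its *displacement* is $z(T)-z(0)\in Q_\sigma$.

Translates of passages are passages. For real $s\ne0$, so is $sz$, with field $s\phi_i(\cdot/s)$ and with the cost multiplied by $|s|$. If a passage has constant velocity $v$ near both ends, then $\phi_i=(G^{-1}v)_i$ near both ends of the range of $z_i$. In that case we always extend $\phi_i$ outside the range by this constant.

**Lemma 2.2** *Let finitely many passages of type $\sigma$ have total displacement $d'$. If $d-d'\in Q_\sigma$ and $v\in Q_\sigma$, then there is a passage with displacement $d$ that contains translates of all of them and has velocity $v$ near both ends.*

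**Proof** Any $C^\infty$ curve with velocity in $Q_\sigma$ is a passage. Indeed, each $z_i$ has a smooth inverse, so we may define

$$\phi_i(z_i(t))=(G^{-1}\dot z(t))_i. \tag{2.4}$$

Add a short segment with velocity $v$ at each end of the given list. Place the pieces one after another, with gaps in $Q_\sigma$, so that the total displacement is $d$.

At each gap, prolong the two adjacent pieces slightly as solutions of their own equations. By (P1), we can fill the gap by a $C^\infty$ curve with velocity in $Q_\sigma$ that agrees with these prolongations near its ends. In each coordinate, this only requires a positive smooth function with prescribed germs at two endpoints and a prescribed positive integral.

By (P2), the pieces and the connecting curves occupy consecutive intervals on each axis. Use the given fields on the pieces and (2.4) on the gaps. The definitions agree near the junctions, so the resulting field is smooth. □

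We next allow jumps. Fix $j$ and a type $\sigma$ with $\sigma_j=1$. A *broken passage* is a sequence of solutions $z^0,\dots,z^N$ for one field such that:

- $z^k$ starts at the endpoint of $z^{k-1}$ plus $t_kGe_j$, where $t_k>0$ is the *size* of the jump;
- each $z^k$ satisfies (P1) and (P2) for the single coordinate $i=j$;
- the whole sequence, regarded as one curve, satisfies (P1) and (P2) for every $i$.

Its cost is the sum of the costs of the arcs plus $\sum_kt_k$.

**Lemma 2.3** *Given a broken passage and $\varepsilon>0$, there is a passage of the same type whose displacement differs by less than $\varepsilon$ and whose cost is smaller by at most $\varepsilon$.*

**Proof** Let $(a_k,a_k+t_k)$ be the interval of values of $z_j$ skipped by the $k$th jump. These intervals are disjoint, and no arc enters them. Choose a smooth $\chi\ge0$ that is positive exactly on their union, and replace $\phi_j$ by $\phi_j+K\chi$. Let $y$ be the new solution with the same initial point. It follows $z^0$ exactly. We examine the remaining pieces in turn as $K\to\infty$, keeping the notation $\phi$ for the old field.

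Let $P$ and $P'=P+t_kGe_j$ be the ends of the $k$th jump. Suppose that $y$ reaches the hyperplane $z_j=a_k$ at a point tending to $P$. We have

$$\dot y_j=(G\phi(y))_j+K\chi(y_j),\qquad \frac d{dt}\bigl(y-y_jGe_j\bigr)=G\phi(y)-(G\phi(y))_jGe_j .$$

The second derivative displayed is bounded independently of $K$. Fix a small $\delta>0$. During the next $\delta$ units of time, as long as $y$ is in the slab $a_k\le y_j\le a_k+t_k$, it follows that

$$y=P+(y_j-a_k)Ge_j+O(\delta)+o(1). \tag{2.5}$$

By (P1) for coordinate $j$, there is $c>0$ such that $(G\phi)_j\ge c$ near $P$ and near $P'$. Hence, for large $K$, we have $\dot y_j\ge c$ when $y_j$ is within $c\delta/3$ of either end of the interval. On the rest of the interval $\chi$ is bounded below, so $\dot y_j\ge 3t_k/\delta$ for large $K$. The slab is therefore crossed in time at most $\delta$.

Since $\delta$ is arbitrary, (2.5) shows that the crossing converges to the segment $PP'$ and that its exit point tends to $P'$. Its cost is at least $\|G^{-1}(P'-P)\|_1-o(1)=t_k-o(1)$.

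The solution of the old equation from the exit point converges to $z^k$ in $C^1$. By (P1) and (P2) for coordinate $j$, it stays outside the slabs, and so solves the new equation, until it meets the next slab at a point tending to the endpoint of $z^k$. This continues the induction. We stop the last arc after the duration of $z^N$.

For large $K$ the resulting curve is a passage. Near its ends this follows from $C^1$ convergence and (P1). Elsewhere it follows from convergence to a compact subset of the open box. □

For $d$ with no zero coordinate, let $\Lambda(d)$ be the supremum of the costs of all passages with displacement $d$.

**Theorem 2.1** *For every such $d$,*

$$\Lambda(d)\ge\sum_{k=0}^\infty\mathbf 1^TA^k|d|. \tag{2.6}$$

*In particular, $\Lambda(d)=\infty$ if $\varrho\ge1$.*

**Proof** Suppose that a vector $\lambda\ge0$ satisfies $\Lambda(d)\ge\lambda\cdot|d|$ for all $d$ with no zero coordinate. We show that $\lambda'=\mathbf 1+A\lambda$ has the same property. Iteration from $\lambda=0$ then gives (2.6).

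It suffices to prove the following claim.

> For every $j$, $\sigma$ and $\varepsilon>0$, there is a passage of type $\sigma$ with displacement within $\varepsilon$ of $\sigma_je_j$ and cost at least $\lambda_j'-\varepsilon$.

Indeed, given $d\in Q_\sigma$ and $0<\kappa<1$, dilate the $j$th of these passages by $\kappa|d_j|$. For small $\varepsilon$, Lemma 2.2 joins them into a passage with displacement $d$. Now let $\varepsilon\to0$ and $\kappa\to1$.

To prove the claim, we may assume $\sigma_j=1$, by the symmetry $z\mapsto-z$. The idea is to jump along $Ge_j$, return the other coordinates by a costly passage, and repeat.

*Step 1. Two velocities.* Put

$$S=\{i\ne j:G_{ij}\ne0\},\qquad B=\{i\in S:\sigma_iG_{ij}>0\}.$$

Let $\tau$ be obtained from $\sigma$ by reversing the signs in $B$. Then $\tau_i=-\operatorname{sgn}G_{ij}$ for $i\in S$.

Let $w_i=0$ on $B$ and $w_i=\sigma_i$ elsewhere. Principal submatrices of $G$ are invertible, so there is a vector $u$ supported on $B$ with $(Gu)_i=\sigma_i$ on $B$. Set

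$$v=w+\mu Gu,\qquad v'=w-\mu Gu,$$

where $\mu>0$ is so small that

$$\sigma_iv_i>\tfrac12,\quad\sigma_iv_i'>\tfrac12\quad(i\notin B),\qquad 8\mu<|G_{ij}|\quad(i\in B). \tag{2.7}$$

Then $v\in Q_\sigma$ and $v'\in Q_\tau$. The vectors $p=G^{-1}v$ and $p'=G^{-1}v'$ agree outside $B$.

*Step 2. The returning passage.* Fix $\delta>0$. Define $d^0\in Q_\tau$ by $d_i^0=-G_{ij}$ on $S$ and $d^0_i=\sigma_i\delta$ elsewhere. Apply the hypothesis on $\lambda$ to $\kappa d^0$ with $\kappa<1$ close to $1$, and then apply Lemma 2.2. This gives a passage $\Gamma$ with displacement $d^0$, velocity $v'$ near both ends, and cost at least $(A\lambda)_j-\delta$.

*Step 3. A broken passage.* Starting at $0$, perform the following motions.

1. Move with velocity $v$ for time $4$.
2. Make a jump of size $2$.
3. Move with velocity $v'$ for time $4$.
4. Traverse $N$ translates of $\Gamma$, separated by $N-1$ jumps of size $1$.
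5. Move with velocity $v'$ for time $4$.
6. Make a jump of size $2$.
7. Move with velocity $v$ for time $4$.

We must check that a single field produces all these arcs and that (P2) holds. This can be done one coordinate at a time.

Suppose $i\notin S$, which includes $i=j$. Every arc advances $\sigma_iz_i$, and no jump decreases it. The copies of $\Gamma$ thus occupy non-overlapping intervals. Use the translated field of $\Gamma$ on these intervals and the constant $p_i=p_i'$ elsewhere.

Suppose $i\in S$, and write $b=|G_{ij}|\in(0,1)$. A copy of $\Gamma$ followed by a unit jump restores $z_i$. Hence all the copies occupy the same interval $I_i$, on which we use the field of $\Gamma$. There are two cases.

- Let $i\notin B$. By (2.7), each straight motion increases $\sigma_iz_i$ by more than $2$, while motions 2 and 6 decrease it by $2b<2$. So motions 1–3 stay between the initial value and $I_i$, and motions 5–7 stay between $I_i$ and the final value. Use the constant $p_i=p_i'$ outside $I_i$.

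- Let $i\in B$. The ranges of $\sigma_iz_i$ in motion 1, in motions 3–5 and in motion 7 are, respectively,
$$[0,4\mu],\qquad[b-4\mu,\,2b+4\mu],\qquad[3b-4\mu,\,3b].$$
They are disjoint by (2.7). Use $p_i$ on the first and third. On the second use the field of $\Gamma$, extended by $p_i'$. Interpolate smoothly in between.

In every case the extreme values of $z_i$ are taken only at the two ends of the curve, where the velocity is $v\in Q_\sigma$. Each arc between jumps also satisfies (P1) and (P2) in coordinate $j$. So we have a broken passage of type $\sigma$.

Its displacement is $Ne_j+O(N\delta)+O(1)$, with constants independent of $N$ and $\delta$. Its cost is at least $N(\lambda_j'-\delta)$. Apply Lemma 2.3 and dilate by $1/N$. Taking $\delta$ small and $N$ large proves the claim, and hence (2.6).

Finally, let $x\ge0$ be a Perron eigenvector of $A$, scaled so that $x\le|d|$. Then $\mathbf 1^TA^k|d|\ge\varrho^k\mathbf 1^Tx$, so the series diverges when $\varrho\ge1$. □

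## 3. Length Theorems

**Theorem 3.1** (finite length theorem) *Suppose that $\varrho<1$, that (B2) holds and that $\eta L\le1$. Let $\lambda=(I-A)^{-1}\mathbf 1$. Then for every $k$,*

$$\mathcal L_k\le\sum_{j=1}^J\lambda_j\,\bigl|(\omega^k-\omega^0)\cdot\xi^j\bigr|. \tag{3.1}$$

*Consequently, either $\|\omega^k\|\to\infty$, or the path has finite length and converges to a critical point of $E$.*

**Proof** Define the $1$-Lipschitz functions

$$H_i(x)=\int_0^x\operatorname{sgn}\phi_i(s)\,ds .$$

A step has the form $z\mapsto z+G\delta$, where each $\delta_i$ is either $0$ or $\eta\phi_i(z_i)$. Since $\eta L\le1$, the function $\phi_i$ keeps its sign strictly between $z_i$ and $z_i+\delta_i$. Therefore $H_i(z_i+\delta_i)=H_i(z_i)+|\delta_i|$, and

$$H_i\bigl(z_i+(G\delta)_i\bigr)-H_i(z_i)\ge|\delta_i|-(A|\delta|)_i .$$

We have $\lambda=\sum_kA^k\mathbf 1\ge0$ and $\lambda^T(I-A)=\mathbf 1^T$. Hence each step increases $\sum_i\lambda_iH_i(z_i)$ by at least $\|\delta\|_1$, the length of the step. Summing over the steps and using the Lipschitz bound again gives (3.1).

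If $\mathcal L_\infty=\infty$, then (3.1) forces $\|\omega^k\|\to\infty$. Otherwise the weights converge and the corrections tend to zero, so every $E_j'$ vanishes at the limit. □

**Theorem 3.2** (sharpness theorem) *Let $d\in R^J$, $\varepsilon>0$ and $M<\sum_{k\ge0}\mathbf 1^TA^k|d|$. There are nonnegative trigonometric polynomials $E_j$ with the following property. For every sufficiently small $\eta$, OGM started at $\omega^0=0$ brings $z$ within $\varepsilon$ of $d$ along a path of length greater than $M$. Until then, $z$ stays within $\varepsilon$ of the box with opposite corners $0$ and $d$.*

**Proof** After slightly perturbing the zero coordinates of $d$, Theorem 2.1 gives a passage from $0$ to $d$ with cost greater than $M$. Modify each $\phi_j$ away from the range of $z_j$ so that it becomes smooth and periodic with mean zero. Then replace it by a Fourier partial sum of high order. By Gronwall's inequality, this changes the solution and its cost arbitrarily little. Let $E_j$ be a nonnegative primitive of $-\phi_j$ and apply Lemma 2.1. □

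**Remark 1** When $\varrho<1$, the series in Theorem 3.2 equals $\lambda\cdot|d|$, so (3.1) is sharp in every direction. When $\varrho\ge1$, no bound on the length in terms of the examples and the diameter of the path is possible, even for analytic losses.

**Theorem 3.3** (infinite length theorem) *Suppose that (B1) holds and $\varrho\ge1$. There are $C^\infty$ losses satisfying (B2) and a ball $U\subset R^n$ centered at $0$ with the following property. For every $\omega^0\in U$, every $\eta\in(0,1]$ and every choice of orders, OGM converges to a point $\omega^*$ with $E(\omega^*)=0$, and*

$$\mathcal L_\infty=\infty .$$

**Proof** We line up smaller and smaller passages, each of cost at least $2$. Between them we insert pieces that reduce both the speed and the accumulated error.

*Step 1. A direction.* A minimizer $p$ of $p^TGp$ on the probability simplex satisfies $(Gp)_i\ge p^TGp>0$ for all $i$. Perturbing it slightly, we obtain $p$ such that both $p$ and $v=Gp$ have positive entries.

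*Step 2. The brake.* Let $\theta$ be smooth and nonincreasing, with $\theta=1$ on $(-\infty,\frac13]$ and $\theta=\frac12$ on $[\frac23,\infty)$. The field $p_i\theta(x/v_i)$ has the solution $s(t)v$, where $\dot s=\theta(s)$ and $s(0)=0$. It reaches $v$ at some time $T$. Solutions $y$ of the variational equation along it satisfy

$$\frac d{dt}\|y\|_*^2=2\theta'(s)\sum_i\frac{p_i}{v_i}y_i^2\le2c_0\,\theta'(s)\|y\|_*^2$$

for some $c_0>0$. Since $\int_0^T\theta'(s(t))\,dt=-\ln2$, the derivative of $\Phi_T$ at $0$ has norm at most $2^{-c_0}<1$.

By Lemma 2.1, there are $q\in(0,1)$, $r_*>0$ and $C_0$ with the following property. If OGM for this field has step size $h\le1$ and starts within $r\le r_*$ of $0$, then it completes an epoch within

$$qr+C_0h \tag{3.2}$$

of $v$. Until then it stays within $C_0(r+h)$ of the segment $[0,v]$.

*Step 3. Long passages.* For each $k\ge1$ there is a passage $\Gamma_k$ from $0$ to $2^{-k}v$, with velocity $v$ near both ends and cost at least $2$, whose field satisfies

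$$\int_x^{2^{-k}v_i}\phi_i(s)\,ds\ge0\qquad(0\le x\le2^{-k}v_i). \tag{3.3}$$

To obtain it, use Theorem 2.1 and Lemma 2.2 to find a passage with displacement $2^{-k-1}v$, end velocities $v$ and cost at least $2$. Multiply its field by a small $\kappa>0$, which does not change the cost. At each end attach a straight piece with displacement $2^{-k-2}v$, along which the velocity passes smoothly between $v$ and $\kappa v$ and equals $v$ on the outer half. On these pieces $\phi_i>0$. The integral of $\phi_i$ over the last piece is bounded below independently of $\kappa$, so (3.3) holds for small $\kappa$.

Lemma 2.1 gives a constant $C_k$ with the following property. If OGM for the field of $\Gamma_k$ has step size $h\le1$ and starts within $r$ of $0$, then it completes an epoch within

$$C_k(r+h) \tag{3.4}$$

of the endpoint. Until then it stays within the same distance of $\Gamma_k$, and it travels a length of at least $2-C_k(r+h)$.

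*Step 4. The losses.* Lay blocks end to end along the ray through $v$, starting at $0$. For $m=m_0,m_0+1,\dots$, the $m$th brake runs from a point $s_mv$ to $(s_m+m^{-2})v$ and has the field

$$2^{-m}p_i\,\theta\bigl(m^2(x/v_i-s_m)\bigr).$$

For $k\ge1$, insert a translate of $\Gamma_k$ immediately before brake $m_k$, with its field multiplied by $2^{-m_k}$. The fields of adjacent blocks equal the same constant near their junction.

Put $c=\frac1{12}\min_iv_i$. Choose $m_0\ge4$ so that, for all $m\ge m_0$,

$$\frac1m\le r_*,\qquad (C_0+1)(m^{-3}+2^{-m})<cm^{-2},\qquad qm^{-3}+C_02^{-m}\le(m+1)^{-3}. \tag{3.5}$$

Given $m_{k-1}$, consider the recursion

$$r_{m_{k-1}}=m_{k-1}^{-3},\qquad r_{m+1}=qr_m+C_02^{-m}.$$

Its terms satisfy $r_m\le m^{-3}$ and decay exponentially. We can therefore choose $m_k>m_{k-1}$ so large that:

(a) $C_k(r_m+2^{-m})\le m^{-3}$ at $m=m_k$;

(b) the $C^k$ norm of the field of $\Gamma_k$ is at most $2^{m_k}/k$;

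(c) the $i$th component of that field is constant within $m_k^{-2}v_i$ of both ends of its range.

The recursion is then restarted at $m_k$.

The blocks accumulate at a finite point $s^*v$. Set $\phi_i=0$ on $[s^*v_i,\infty)$. Continue $\phi_i$ as a constant on $[-v_i,0]$, and cut it off smoothly and nonnegatively further to the left.

The $l$th derivative of $\phi_i$ is $O(2^{-m}m^{2l})$ on brake $m$. By (b), it is at most $1/k$ on $\Gamma_k$ when $k\ge l$. Thus $\phi_i$ and all its derivatives tend to zero at $s^*v_i$, so $\phi_i$ is $C^\infty$ with compact support. Define

$$E_i(x)=\int_x^\infty\phi_i(s)\,ds .$$

These losses are nonnegative by (3.3). They satisfy (B2) and vanish at $s^*v$.

*Step 5. The iterates.* Let $U$ be the ball of radius $m_0^{-3}$ about $0$, so that $z$ starts within $m_0^{-3}$ of $0$. Assign the index $m$ to brake $m$ and the index $m_k$ to $\Gamma_k$. By (c) and the choice of $\theta$, the assembled field agrees with the field of any block of index $m$ within distance $cm^{-2}$ of that block.

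Suppose an epoch begins within $r_m\le m^{-3}$ of the entrance of brake $m$. Dilation by $m^2$ gives the situation of Step 2, with $h=\eta m^22^{-m}\le1$. By (3.5), the iterates remain in the region where the two fields agree. By (3.2), a later epoch begins within $qr_m+C_02^{-m}=r_{m+1}$ of the exit.

At $\Gamma_k$, apply Step 3 with $h=\eta2^{-m_k}$. By (a), the distance (3.4) is at most $m_k^{-3}<cm_k^{-2}$, so the two fields again agree along the path. The iterates travel a length of at least $1$ and arrive within $m_k^{-3}$ of the entrance of brake $m_k$.

By induction, the iterates traverse every block. Hence $\mathcal L_\infty=\infty$ and $z\to s^*v$. All corrections lie in the span of the examples, so the weights converge as well, and their limit has zero energy. □

**Remark 2** The same dichotomy holds for the batch gradient method and for the gradient flow. The proof of Theorem 3.1 already allows simultaneous corrections, and the flow is the limit $\eta\to0$. In Lemma 2.1 and Theorem 3.3, measure a batch step by $\eta\|\phi(z)\|_1$, which by (B1) is comparable to its Euclidean length. For the flow, take $h=0$ in (3.2) and (3.4).

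## 4. Applications of Length Theorems

We first compare the condition $\varrho<1$ with assumption (B1) of [1]. If the examples are dependent, then $G-I$ has the eigenvalue $-1$, so $\varrho\ge1$. Bounded paths of infinite length then exist for a simple reason. Take a nontrivial relation $\sum_jc_j\xi^j=0$ and losses with $E_j'=c_j$ on a large interval; every epoch traces a closed polygon. Independence removes these cycles for small $\eta$ and makes the corrections square summable [1]. Theorems 3.1 and 3.3 show that summability along all bounded paths requires exactly the stronger condition $\varrho<1$.

**Proposition 4.1** *Two independent examples always satisfy $\varrho<1$. Three independent examples with a common mutual angle satisfy it if and only if that angle exceeds $60^\circ$.*

**Proof** For a common angle $\vartheta$ we have $\varrho=(J-1)|\cos\vartheta|$. For $J=3$, independence means $-\frac12<\cos\vartheta<1$. □

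Good conditioning of the examples does not suffice for finite length.

**Proposition 4.2** *For every $\varepsilon>0$ there are independent unit examples with $\|G-I\|_2<\varepsilon$ to which Theorem 3.3 applies.*

**Proof** Let $H$ be a Hadamard matrix of large order $k$, and take

$$G=\begin{pmatrix}I&H/k\\H^T/k&I\end{pmatrix}.$$

Then $\|G-I\|_2=k^{-1/2}$. Every row of $A$ sums to $1$, so $\varrho=1$. □

For random examples, independence persists up to $J=n$. The guarantee of finite length is lost much earlier, at $J\sim\sqrt{\pi n/2}$.

**Proposition 4.3** *Let the examples be drawn independently and uniformly from the unit sphere of $R^n$, and let $J/\sqrt n\to a\in(0,\infty)$. Then $\varrho\to a\sqrt{2/\pi}$ in probability.*

**Proof** The number $\varrho$ lies between the least and the greatest row sum of $A$. Given $\xi^i$, the off-diagonal entries of row $i$ are independent, with mean $(1+o(1))\sqrt{2/(\pi n)}$ and sub-Gaussian norm $O(n^{-1/2})$. By Hoeffding's inequality, the row sum differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-c\varepsilon^2n/J)$, for an absolute constant $c>0$. A union bound over the rows finishes the proof. □

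Finally, infinite length also occurs for an ordinary network with one activation function and the square error.

**Proposition 4.4** *Suppose that (B1) holds and $\varrho\ge1$. There are desired outputs $O^j$ and an activation function $g\in C^\infty$, bounded together with all its derivatives, such that OGM for*

$$E(\omega)=\frac12\sum_{j=1}^J\bigl[O^j-g(\omega\cdot\xi^j)\bigr]^2$$

*converges along a path of infinite length, for all $\eta\in(0,1]$ and all initial weights in some ball.*

**Proof** Take the losses $E_j$ of Theorem 3.3. One bounded interval contains the supports of all the $E_j'$ and all the values $z_j$ visited from $U$. Choose numbers $b_j$ so far apart that the translates of this interval by the $b_j$ are disjoint, and put

$$f(x)=1+\sum_jE_j(x-b_j),\qquad g=\sqrt{2f},\qquad O^j=0 .$$

On the $j$th translate, $f'(x)=E_j'(x-b_j)$. By (B1), there is $\bar\omega$ with $\bar\omega\cdot\xi^j=b_j$ for all $j$. The paths starting in $\bar\omega+U$ are then translates of those in Theorem 3.3. □
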